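\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\IM}{\mathit{Im}}
\newcommand{\AM}{\mathit{Am}}

\title{Termination and Doubly Exponential Running Time of the\\ Random Active Set Method with Forced Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random active set method of Gu and Gao solves a strictly convex quadratic problem with simple bounds by exchanging each infeasible index with one of six probabilities. Its convergence proof needs all six to lie strictly between $0$ and $1$, yet five of the recommended values are close to an endpoint. We determine exactly which of the random choices can be made deterministic. Randomness on one side is enough: all negative variables may be dropped at once, provided that indexes are added at random. The price is a worst-case expected number of iterations of $2^{2^{\Theta(n)}}$, although there are only $2^n$ active sets. If waiting times are bounded on both sides, the method can fail with probability one. We also show that every method that exchanges only infeasible indexes and drops all negative variables needs exponentially many iterations on some problem, whichever indexes it adds.
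\end{abstract}

\section{Introduction}\label{sec:1}
We study the strictly convex quadratic problem
\begin{equation}\label{qp}
\min_{x\in\R^n}\ f(x)=\tfrac12x^TQx+g^Tx\qquad\text{s.t.}\quad x\ge0,
\end{equation}
with $Q$ symmetric and positive definite. It includes nonnegative least squares with full column rank, which is the inner problem of many algorithms for nonnegative matrix factorization \cite{KP}. Its solution is characterized by the KKT system
\[
s=Qx+g,\qquad x^Ts=0,\qquad x\ge0,\quad s\ge0 .
\]

An active set method maintains an inactive set $I\subseteq[n]=\{1,\dots,n\}$ and the active set $A=[n]\setminus I$. Let $x^I$ minimize $f$ subject to $x_A=0$, and let $s^I=Qx^I+g$. The \emph{infeasible} indexes at $I$ are the elements of
\begin{equation}\label{infeasible}
\IM(I)=\{i\in I: x^I_i\le0\}\qquad\text{and}\qquad\AM(I)=\{j\in A: s^I_j<0\}.
\end{equation}
In iteration $t=0,1,\dots$ the method exchanges some infeasible indexes. That is, it obtains $I_{t+1}$ from $I_t$ by \emph{dropping} a subset of $\IM(I_t)$ and \emph{adding} a subset of $\AM(I_t)$. We call any such sequence a \emph{run}, and we call an iteration \emph{idle} if nothing is exchanged. The run stops at the first time $T$ at which no index is infeasible.

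The method of Kunisch and Rendl \cite{KR} exchanges all infeasible indexes. It is usually very fast, but it can cycle in dimension three \cite{CHR}. Murty's method \cite{Murty} exchanges only the least infeasible index and is finite. J\'udice and Pires \cite{JP} use it as a fallback for block exchanges; see \cite{SS} for a recent version and \cite{CHR,HR} for other safeguards. Gu and Gao \cite{GG} replaced the safeguards by chance. Their random active set method (RAS) sorts the infeasible indexes into six categories and exchanges them independently with probabilities $p_1,\dots,p_6$. They proved termination with probability one when $0<p_k<1$ for all $k$. Numerical tuning then led them to
\begin{equation}\label{tuned}
p=(0.5,\ 0.98,\ 0.98,\ 0.01,\ 0.93,\ 0.94).
\end{equation}

Convergence proofs for such random methods rest on the possibility of exchanging one index while all the others wait. Stickney and Watson \cite{SW} showed that at most $n$ suitable single exchanges lead to the solution, even for linear complementarity problems with a P-matrix. Hence the rule that exchanges one uniformly chosen infeasible index needs at most $(n+1)n^n$ iterations in expectation \cite{FFGL}. Morris \cite{Morris} gave nonsymmetric P-matrices on which it needs at least $((n-1)/2)!$. For feasible descent methods, Disser and Mosis proved lower bounds for several rules in Wolfe's method \cite{DM2}, and for all rules in an active set method applied to a polynomial of high degree \cite{DM1}. None of these results decides what happens when a random method is \emph{forced} to make some exchanges.

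The values \eqref{tuned} suggest asking exactly this. Five of them are almost $0$ or $1$, so which of the random choices does RAS need? In this paper we answer the question for every $p\in[0,1]^6$. Apart from trivial settings that leave an index unexchanged forever, there are three cases (Theorem~\ref{thm:main}).
\begin{itemize}
\item If indexes of both $\IM$ and $\AM$ may wait arbitrarily long, the expected number of iterations is $2^{O(n^2)}$. This follows easily from \cite{SW} and is included for comparison.
\item If this holds for only one of the two sets, RAS still terminates with probability one. Its worst-case expected number of iterations is then $2^{2^{\Theta(n)}}$.
\item If it holds for neither set, there is a problem with six variables on which RAS never terminates.
\end{itemize}
Thus rounding $p_2$ in \eqref{tuned} up to $1$ makes the method doubly exponential, and rounding $p_5$ up as well destroys convergence. Termination in the second case depends on the symmetry of $Q$ and is false for P-matrices. The lower bound holds for data of polynomial bit length. We know of no earlier doubly exponential lower bound for a pivoting method that terminates with probability one. Throughout, arithmetic is exact and the dual tolerance of \cite{GG} is zero.

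The paper proceeds as follows. Section~\ref{sec:2} proves convergence of a generic method that is random on one side only. Section~\ref{sec:3} classifies the probability settings of RAS and proves the upper bounds. Section~\ref{sec:4} constructs the worst-case problems, and Section~\ref{sec:5} concludes.

\section{One-sided random active set method}\label{sec:2}
Two standard facts will be used repeatedly. First, for $j\notin I$,
\begin{equation}\label{schur}
x_j^{I\cup\{j\}}=-\frac{s_j^I}{Q_{jj}-Q_{j,I}Q_{I,I}^{-1}Q_{I,j}},
\end{equation}
and the denominator is positive. So $j$ is infeasible at exactly one of $I$ and $I\cup\{j\}$. Second, passing to the \emph{dual problem} with data $(Q^{-1},-Q^{-1}g)$ interchanges $x$ with $s$, $I$ with $A$, and drops with additions. It also reverses the convention on zeros in \eqref{infeasible}, so that a zero in $s_A$ is infeasible and a zero in $x_I$ is feasible. All our proofs hold under both conventions. Every statement therefore has a dual form.

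In the following method the drops are arbitrary and only the additions are random.

\begin{algorithm}[A generic one-sided method]\label{alg:one}\leavevmode
\begin{description}
\item[Step 0:] Choose $\sigma\in(0,1/2]$ and an initial set $I$.
\item[Step 1:] Compute $\IM(I)$ and $\AM(I)$. If both are empty, stop.
\item[Step 2:] Choose $D\subseteq\IM(I)$, nonempty if $\IM(I)$ is nonempty, by any rule. The rule may depend on the whole past.
\item[Step 3:] Form $R$ by selecting each index of $\AM(I)$ independently with a probability in $[\sigma,1-\sigma]$. Replace $I$ by $(I\setminus D)\cup R$ and go to Step 1.
\end{description}
\end{algorithm}

The proof in \cite{GG} lets the random method imitate a descent method. This is no longer possible, because Step 2 may drop many indexes and lose the progress made in $f$. We replace $f$ by an ordering of the inactive sets. Lemma~\ref{lem:uso} recalls a known property of these sets, Lemma~\ref{lem:facet} supplies the consequence of symmetry that we need, and Lemma~\ref{lem:order} constructs the ordering.

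\begin{lemma}[cf.\ \cite{SW}]\label{lem:uso}
If $I\ne J$, some index in the symmetric difference $I\triangle J$ is infeasible at exactly one of $I$ and $J$. Hence exactly one set $I^*$ has no infeasible index, and every $I\ne I^*$ has an infeasible index in $I\triangle I^*$.
\end{lemma}
\begin{proof}
Suppose the first claim fails. Then $x^I_is^J_i\ge0$ for $i\in I\setminus J$ and $x^J_is^I_i\ge0$ for $i\in J\setminus I$, so
\[
(x^I-x^J)^TQ(x^I-x^J)=-(x^I)^Ts^J-(x^J)^Ts^I\le0 .
\]
Thus $x^I=x^J$ and $s^I=s^J$, and both vectors vanish on $I\triangle J$. Under either convention each index of $I\triangle J$ is then infeasible at exactly one of the two sets, a contradiction. The set $I^*$ exists because the KKT system has a solution. The other claims follow by taking $J=I^*$.
\end{proof}

The next proof projects the solution onto the nearest facet of the orthant. Gao, G\"artner and Lamperski \cite[Lemma 13]{GGL} compare the same ratios, in dual form.

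\begin{lemma}\label{lem:facet}
If $n\ge1$ and $I^*=[n]$, then there is an index $k$ that is the only infeasible index at $[n]\setminus\{k\}$.
\end{lemma}
\begin{proof}
By \eqref{schur}, every $k$ is infeasible at $[n]\setminus\{k\}$. With $G=Q^{-1}$ and $x^*=x^{[n]}$ we have
\[
x_i^{[n]\setminus\{k\}}=x_i^*-x_k^*G_{ik}/G_{kk}.
\]
If some $x_k^*$ is zero, this $k$ will do. Otherwise choose $k$ to minimize $x_k^*/\sqrt{G_{kk}}$. For $i\ne k$ we have $|G_{ik}|<\sqrt{G_{ii}G_{kk}}$, so the right-hand side is positive.
\end{proof}

\begin{lemma}\label{lem:order}
There is a linear order $\prec$ on the subsets of $[n]$, with least element $I^*$, such that every $I\ne I^*$ has the following properties.
\begin{enumerate}
\item[(a)] If $\IM(I)=\emptyset$, then $I\cup\{j\}\prec I$ for some $j\in\AM(I)$.
\item[(b)] If $J\subseteq I$ and $\IM(I)\not\subseteq J$, then $J\prec I$.
\end{enumerate}
\end{lemma}
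\begin{proof}
Call a nonempty family $\mathcal C$ of subsets of $[n]$ \emph{closed} if each $I\in\mathcal C$ satisfies:
\begin{enumerate}
\item[(i)] if $\IM(I)=\emptyset$, then $I\cup\{j\}\in\mathcal C$ for all $j\in\AM(I)$;
\item[(ii)] if $\IM(I)\ne\emptyset$, then some $J\in\mathcal C$ has $J\subseteq I$ and $\IM(I)\not\subseteq J$.
\end{enumerate}
We show by induction on $n$ that every closed family contains $I^*$. This is trivial for $n=0$.

\smallskip\noindent\textbf{Case 1:} Some index $k$ belongs to all members of $\mathcal C$.

By (ii), no member has $\IM(I)=\{k\}$. Minimizing $f$ over $x_k\in\R$ gives a problem of the form \eqref{qp} in $n-1$ variables. For $k\in I$, its infeasible indexes at $I\setminus\{k\}$ are those of the original problem at $I$, with $k$ left out. Hence $\{I\setminus\{k\}:I\in\mathcal C\}$ is closed for the smaller problem. By induction, some $I\in\mathcal C$ has no infeasible index other than possibly $k$. Since $\IM(I)\ne\{k\}$, this set is $I^*$.

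\smallskip\noindent\textbf{Case 2:} Every index is missing from some member of $\mathcal C$.

For each $k$, the members that do not contain $k$ form a closed family for the problem with $x_k$ fixed at zero. By induction, $\mathcal C$ contains the optimal set of that problem. If some $k$ lies outside $I^*$, this optimal set is $I^*$. Otherwise $I^*=[n]$, and we take $k$ from Lemma~\ref{lem:facet}. The optimal set of the smaller problem is then $[n]\setminus\{k\}$, and (i) gives $[n]\in\mathcal C$.

\smallskip
Now list the subsets of $[n]$ one at a time, beginning with $I^*$. As long as some sets are unlisted, they do not form a closed family. So one of them violates (i) or (ii), and we list it next. The order of the list satisfies (a) and (b).
\end{proof}

We shall use the following elementary estimate. If, after every possible history, a method stops within $m$ further iterations with probability at least $\rho$, then $\P(T>jm)\le(1-\rho)^j$, and therefore
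\begin{equation}\label{restart}
\E T\le m/\rho .
\end{equation}

\begin{theorem}\label{thm:one}
Algorithm~\ref{alg:one} terminates with probability one, and $\E T\le2^n\sigma^{-n2^n}$.
\end{theorem}
\begin{proof}
Let $I\ne I^*$. If $\IM(I)=\emptyset$, consider the outcome $R=\{j\}$ with $j$ as in Lemma~\ref{lem:order}(a). Otherwise consider the outcome $R=\emptyset$. In both cases the outcome has probability at least $\sigma^n$, and the next set precedes $I$. Apply \eqref{restart} with $m=2^n$.
\end{proof}

Symmetry cannot be omitted. Consider the complementarity problem of \cite{SW,Morris} with
\[
Q=\begin{pmatrix}1&2&0\\0&1&2\\2&0&1\end{pmatrix},\qquad g=-(1,1,1)^T .
\]
Here $Q$ is a P-matrix and $I^*=\{1,2,3\}$. Each set of size one has $|\AM|=1$, and each set of size two has $\IM\ne\emptyset$. Started at a set of size one, Algorithm~\ref{alg:one} stays among the sets of sizes one and two forever.

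\section{Probability setting}\label{sec:3}
We turn to the method of \cite[Section 3]{GG}, which we denote by RAS$(p)$. In each iteration it exchanges the infeasible indexes independently, with the probabilities in Table~\ref{tab:p}. We allow every $p\in[0,1]^6$.

\begin{table}[htb]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
category & status in the previous iteration & index in $\IM$ & index in $\AM$\\
\hline
new & feasible & $p_1$ & $p_4$\\
waiting & infeasible and not exchanged & $p_2$ & $p_5$\\
just exchanged & infeasible and exchanged & $p_3$ & $p_6$\\
\hline
\end{tabular}
\caption{Exchange probabilities of RAS$(p)$. At $t=0$ every infeasible index is waiting.}\label{tab:p}
\end{table}

If $p_2=0$ or $p_5=0$, the method can be stuck from the start, already for $n=1$. We therefore assume $p_2p_5>0$. We call the primal side \emph{patient} if $\max\{p_1,p_2\}<1$, and the dual side \emph{patient} if $\max\{p_4,p_5\}<1$. Let $\mathcal T_n(p)$ be the supremum of $\E T$ over all problems \eqref{qp} of dimension $n$ and all initial sets. Our main result is the following.

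\begin{theorem}\label{thm:main}
Let $p\in[0,1]^6$ with $p_2p_5>0$.
\begin{enumerate}
\item[(a)] If both sides are patient, then $\mathcal T_n(p)\le2^{O(n^2)}$.
\item[(b)] If exactly one side is patient, then RAS$(p)$ always terminates with probability one, and $\mathcal T_n(p)=2^{2^{\Theta(n)}}$.
\item[(c)] If neither side is patient, then there are a problem with $n=6$ and an initial set from which RAS$(p)$ terminates with probability zero.
\end{enumerate}
The implied constants depend only on $p$. The statements remain true if idle iterations are not counted in the running time of a terminating run.
\end{theorem}

In particular, $p_3$ and $p_6$ play no role in the classification. None of the $64$ deterministic settings is globally convergent, but one random category is enough, as in $p=(1,1,1,0,\frac12,1)$.

In this section we prove the upper bounds. RAS$(p)$ is a Markov chain whose state is the pair $(I_{t-1},I_t)$, with $I_{-1}=I_0$. We let it stay at $I^*$ after stopping. Let $\sigma$ be the least positive number among the $p_k$ and the $1-p_k$. Every possible transition has probability at least $\sigma^n$. An exchange is \emph{forced} if its probability is $1$.

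\begin{proposition}\label{prop:two}
If both sides are patient, then $\E T\le(3n+1)\sigma^{-n(3n+1)}$.
\end{proposition}
\begin{proof}
Starting from any state, make only the forced exchanges. Only an index that was just exchanged can be forced, so the exchanged sets are nested. By Lemma~\ref{lem:uso} they decrease strictly until they are empty. Thus one of the first $n+1$ iterations is idle, and after it all infeasible indexes are waiting. We may now exchange a single infeasible index of $I\triangle I^*$. It becomes feasible by \eqref{schur}, so the next iteration may again be idle. At most $n$ such pairs of iterations lead to $I^*$, and \eqref{restart} applies.
\end{proof}

Now suppose only that the dual side is patient. Theorem~\ref{thm:one} does not apply directly, because for $p_6=1$ a dropped index may be forced back at once. The next lemma shows that this cannot go on forever. In a \emph{descent iteration} we drop the set $D_t$ of all indexes of $\IM(I_t)$ that have positive probability, and we add only the set $R_t$ of forced indexes of $\AM(I_t)$. This is a possible transition.

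\begin{lemma}\label{lem:descent}
Let the dual side be patient. From any state $(I',I)$, finitely many descent iterations lead to a state $(J,J)$ with $\IM(J)=\emptyset$. If $I'\subseteq I$, then $J\preceq I$.
\end{lemma}
\begin{proof}
Patience gives $R_t\subseteq I_{t-1}\setminus I_t$, and so $R_{t+1}\subseteq D_t$. With $J_t=I_t\cup R_t$ we have
\[
I_{t+1}=J_t\setminus D_t,\qquad J_{t+1}=J_t\setminus(D_t\setminus R_{t+1}).
\]
Suppose that
\begin{equation}\label{bounce}
D_t\ne\emptyset\quad\text{and}\quad J_{t+1}=J_t .
\end{equation}
Then $D_t\subseteq\IM(I_t)\cap\AM(I_{t+1})$. Put $x=x^{I_t}$, $x'=x^{I_{t+1}}$ and $s'=s^{I_{t+1}}$. We have $x\ne x'$, since otherwise an index of $D_t$ would have $x_i=s'_i=0$ and could not be infeasible at both sets. Hence
\[
f(x)-f(x')=\sum_{i\in D_t}s'_ix_i+\tfrac12(x-x')^TQ(x-x')>0 .
\]
In particular, \eqref{bounce} is impossible when $I_t=J_t$, for then $I_{t+1}\subseteq I_t$ and $f(x')\ge f(x)$.

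The decreasing sets $J_t$ are eventually equal to some $J$. Since \eqref{bounce} lowers $f$, it cannot hold in all later iterations. So some later $D_t$ is empty, and then $I_{t+1}=J$. From that point on \eqref{bounce} is impossible, so all iterations are idle. As $p_2>0$, this implies $\IM(J)=\emptyset$.

If $I'\subseteq I$, no addition is forced before the first drop. If also $\IM(I)=\emptyset$, then $J=I$. Otherwise the first nonempty $D_t$ is a subset of $\IM(I)$ and occurs with $I_t=J_t=I$. Since \eqref{bounce} is impossible there, $J_{t+1}$ misses an element of $\IM(I)$. Lemma~\ref{lem:order}(b) gives $J\prec I$.
\end{proof}

\begin{proposition}\label{prop:one}
If at least one side is patient, then $\E T\le4^n\sigma^{-n4^n}$.
\end{proposition}
\begin{proof}
By duality we may assume that the dual side is patient. By Lemma~\ref{lem:descent}, from any state we can reach a state $(J,J)$ with $\IM(J)=\emptyset$. Suppose $J\ne I^*$. All indexes of $\AM(J)$ are waiting and $0<p_5<1$, so we can add just the index $j$ of Lemma~\ref{lem:order}(a). Lemma~\ref{lem:descent} then leads to a state $(J',J')$ with $\IM(J')=\emptyset$ and $J'\preceq J\cup\{j\}\prec J$. By repetition, $I^*$ is reachable from every state. There are at most $4^n$ states, so it is reachable within $4^n$ transitions. Apply \eqref{restart}.
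\end{proof}

\section{Worst-case problems}\label{sec:4}
In this section we prove the lower bounds. The \emph{position} of an index is \emph{in} if it belongs to $I$, and \emph{out} otherwise. At the set $I$, the index $i$ \emph{prefers in} if $x_i^{I\cup\{i\}}>0$, and it \emph{prefers out} if $x_i^{I\cup\{i\}}<0$. By \eqref{schur}, the preference is given by the sign of $x_i^I-s_i^I$. An index with a preference is infeasible exactly when it is not in its preferred position.

A run has \emph{primal deadline} $d$ if every index that is feasible at an iteration $t-1$, and belongs to $\IM$ at all the iterations $t,\dots,t+d-1$, is dropped in iteration $t+d-1$. Thus an index that is in and feasible at $t-1$, and prefers out at $t,\dots,t+d-1$, is out at $t+d$. A \emph{dual deadline} is defined in the same way with $\AM$. Deadline $1$ implies deadline $2$. So by Table~\ref{tab:p}, RAS$(p)$ has deadline $2$ on each side that is not patient.

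We first show how to make an index slow, and then treat the two remaining cases of Theorem~\ref{thm:main}. Delay devices and binary counters are familiar from lower bounds for the simplex method \cite{FHZ}. Ours have to work against every run that meets the deadlines.

\subsection{Slow indexes}
\begin{lemma}\label{lem:slow}
Take a problem \eqref{qp}, a set $B\subseteq[n]$ and integers $m_i\ge1$ for $i\in B$. There is a problem of the same form, in which each $i\in B$ is replaced by a group of members $(i,1),\dots,(i,m_i)$, with the following properties. Project a set $\tilde I$ of the new problem to a set $I\subseteq[n]$ by keeping the positions outside $B$, and by declaring $i\in B$ to be in when all its members are in. Then at $\tilde I$:
\begin{enumerate}
\item[(a)] an index $i\notin B$ that has a preference at $I$ has the same preference;
\item[(b)] if $i\in B$ prefers out at $I$, all its members prefer out;
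\item[(c)] if $i\in B$ prefers in at $I$, then $(i,l)$ prefers in when all $(i,l')$ with $l'>l$ are in, and prefers out otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
For $\varepsilon>0$ consider the strictly convex quadratic function
\[
f(\xi)+\frac12\sum_{i\in B}\sum_{l=1}^{m_i}\varepsilon^{-2l}\bigl(\xi_i-\varepsilon^{2l+1}-y_{i,l}\bigr)^2 .
\]
The new objective is its minimum over $\xi_B\in\R^B$. The nonnegative variables are the $y_{i,l}$ and the $\xi_i$ with $i\notin B$.

Fix $\tilde I$. A member that is in has the value $\xi_i-\varepsilon^{2l+1}$, and a member that is out has the multiplier $-\varepsilon^{-2l}(\xi_i-\varepsilon^{2l+1})$. So the preference of $(i,l)$ is given by the sign of $\xi_i-\varepsilon^{2l+1}$. Let $O_i=\{l:(i,l)\text{ is out}\}$. The vector $\xi$ satisfies $(Q\xi+g)_i=0$ for $i\in I$, $\xi_i=0$ for $i\notin I\cup B$, and
\[
\xi_i=\frac{|O_i|\varepsilon-(Q\xi+g)_i}{\sum_{l\in O_i}\varepsilon^{-2l}}\qquad\text{for }i\in B\setminus I .
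\]
As $\varepsilon\to0$, this system tends to the nonsingular system that defines $x^I$. Hence $\xi\to x^I$ and $Q\xi+g\to s^I$. For small $\varepsilon$ this proves (a), and it proves (b) and (c) for $i\in I$.

For $i\in B\setminus I$ let $\tau=\max O_i$. Then $\varepsilon^{-2\tau}\xi_i\to-s_i^I$. If this limit is negative, all members prefer out. If it is positive, $\xi_i-\varepsilon^{2l+1}$ is positive for $l\ge\tau$ and negative for $l<\tau$. There are finitely many sets $\tilde I$, so one small $\varepsilon$ serves for all of them.
\end{proof}

Suppose all members of $i$ are out. As long as $i$ prefers in, (c) lets them enter only one at a time. So $i$ needs at least $m_i$ iterations to get in. In contrast, by (b), a primal deadline acts on all members at the same time.

\subsection{Cycling case}
We start from an example of Stickney and Watson \cite{SW} (see also \cite[Section 5]{GGL}), with two indexes interchanged:
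\begin{equation}\label{spin}
Q=\begin{pmatrix}41&-10&-6\\-10&5&2\\-6&2&1\end{pmatrix},\qquad g=\begin{pmatrix}-7\\1\\1\end{pmatrix}.
\end{equation}
The leading minors of $Q$ are $41$, $105$ and $1$, and $I^*=\{1,2\}$. Call the position of an index \emph{right} if it agrees with $I^*$, and \emph{wrong} otherwise. Let $W=I\triangle I^*$, and read indexes modulo $3$. Table~\ref{tab:spin} shows that
\begin{equation}\label{rotate}
\text{if }W=\{i\}\text{ or }W=\{i,i+1\},\text{ then }i+1\text{ prefers wrong and the others prefer right.}
\end{equation}

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$W$&$I$&$x^I-s^I$&$W$&$I$&$x^I-s^I$\\
\hline
$\{1\}$&$\{2\}$&$(25,-1,-3)/5$&$\{1,2\}$&$\emptyset$&$(7,-1,-1)$\\
$\{2\}$&$\{1\}$&$(7,29,1)/41$&$\{2,3\}$&$\{1,3\}$&$(1,3,1)/5$\\
$\{3\}$&$\{1,2,3\}$&$(-1,3,-13)$&$\{3,1\}$&$\{2,3\}$&$(-1,1,-3)$\\
\hline
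\end{tabular}
\caption{Preferences in the problem \eqref{spin}.}\label{tab:spin}
\end{table}

\begin{theorem}\label{thm:cycle}
For every $d\ge1$ there are a problem \eqref{qp} with $n=3d$ and an initial set from which no run with primal and dual deadline $d$ terminates.
\end{theorem}
\begin{proof}
In \eqref{spin}, apply Lemma~\ref{lem:slow} to the index $1$ and then its dual form to the indexes $2$ and $3$, always with $d$ members. A projected index is now wrong exactly when one of its members is wrong. If it prefers wrong, so do all its members. If it prefers right, a group that is entirely right is feasible, and a group that is entirely wrong can be corrected only one member at a time. In the situation of \eqref{rotate}, the highest wrong member of group $i$ is infeasible, so the run does not stop.

Call iteration $t$ \emph{$i$-critical} if group $i$ is entirely wrong, the other groups are entirely right, and the members of group $i+1$ were feasible at $t-1$. Let $t$ be $i$-critical. As long as group $i$ has a wrong member, \eqref{rotate} shows inductively that group $i+2$ stays entirely right and feasible, and that all members of group $i+1$ prefer wrong. If this lasts forever, we are done. Otherwise group $i$ is first entirely right at an iteration $t'\ge t+d$. By the deadlines, group $i+1$ is then entirely wrong. Hence $t'$ is $(i+1)$-critical.

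Start with groups $1$ and $2$ entirely wrong and group $3$ entirely right. Groups $2$ and $3$ are feasible until group $1$ is entirely right. If that ever happens, the iteration is $2$-critical. So the run never stops.
\end{proof}

Thus any safeguard that exchanges only infeasible indexes must sometimes leave an infeasible index alone for $\lfloor n/3\rfloor$ iterations. The linear order is best possible, since Lemma~\ref{lem:uso} always gives a terminating run of length at most $n$.

\subsection{Doubly exponential case}
Fix $d,K\ge1$. We build a problem with $K$ stages that behaves as follows. When the stages before stage $k$ are solved, stage $k$ starts a race between slow additions and forced drops. The drops win, and this undoes the work in all earlier stages. Those stages must then be solved a second time. Unless some index of stage $k$ is left infeasible during all that time, the same race is lost again.

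Stage $k$ has the variables $c_k,a_{k,1},\dots,a_{k,d},b_k$, and we name the indexes after their variables. In formulas we also write $a_{k,0}$ for $c_k$. For an integer $\beta$ chosen below, define the affine functions
\[
e_k=1-b_k+\sum_{l=1}^da_{k,l},\qquad u_1=\sum_{k=1}^Ke_k,\qquad u_{k+1}=\beta^{d+1}u_k+\sum_{l=0}^d\beta^{d-l}(1-a_{k,l}),
\]
and the \emph{targets}
\begin{gather*}
h_{k,0}=1-2u_k,\qquad h_{k,1}=1+(d+2)(a_{k,0}-h_{k,0}),\\
h_{k,l}=1-2(a_{k,l-1}-h_{k,l-1})\qquad(2\le l\le d).
\end{gather*}
Let $r_1,r_2,\dots$ be the list consisting of $e_1,\dots,e_K$, followed by the functions $a_{k,l}-h_{k,l}$, $0\le l\le d$, in the lexicographic order of $(k,l)$. The objective is
\begin{equation}\label{counter}
f=\frac12\sum_i\theta^ir_i^2,\qquad\theta>0 .
\end{equation}
The values of the $r_i$ determine the $a_{k,l}$ one after another, and then the $b_k$. So $f$ is strictly convex.

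We say that stage $k$ \emph{fires} if $a_{k,1},\dots,a_{k,d}$ and $b_k$ are all out. For $1\le k\le K+1$, let $S_k$ be the condition
\[
S_k:\quad\text{no stage fires, and all indexes of the stages }1,\dots,k-1\text{ are in.}
\]
Note that $S_{k+1}$ implies $S_k$.

\begin{lemma}\label{lem:pref}
There is $\beta=\beta(d)$ such that the following holds for all small $\theta$.
\begin{enumerate}
\item[(a)] The index $c_k$ prefers in if $S_k$ holds, and prefers out otherwise.
\item[(b)] If $S_k$ fails and $b_k$ is in, then $a_{k,1},\dots,a_{k,d}$ and $b_k$ prefer in.
\item[(c)] Suppose that $S_k$ holds, that $c_k,a_{k,1},\dots,a_{k,j}$ are out, and that $a_{k,j+1},\dots,a_{k,d}$ are in, where $0\le j<d$. Then $b_k$ and $a_{k,1},\dots,a_{k,j+1}$ prefer out, and $a_{k,j+2},\dots,a_{k,d}$ prefer in.
\item[(d)] If stage $k$ fires, then $a_{k,1},\dots,a_{k,d}$ prefer out and $b_k$ prefers in.
\item[(e)] If $S_{k+1}$ holds, all indexes of stage $k$ prefer in.
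\end{enumerate}
\end{lemma}
\begin{proof}
We first find the limit of $x^I$ as $\theta\to0$. Let $M$ be the coefficient matrix of the $r_i$, restricted to the columns in $I$. For each row basis $H$ of $M$, take the point supported on $I$ at which $r_i=0$ for $i\in H$. By Cramer's rule and the Cauchy--Binet formula, $x^I$ is the weighted mean of these points with weights $\det(M_H)^2\prod_{i\in H}\theta^i$; see \cite{BT}. The greedy basis is the unique minimizer of $\sum_{i\in H}i$. So the limit is obtained by going through the list and setting each $r_i$ to zero, unless its value is already determined. This gives two rules.
\begin{itemize}
\item We have $e_k=1$ if stage $k$ fires, and $e_k=0$ otherwise.
\item A variable $a_{k,l}$, $0\le l\le d$, that is in equals its target, with one exception. If $b_k$ is out, the last of $a_{k,1},\dots,a_{k,d}$ that is in is determined by $\sum_{l=1}^da_{k,l}=-1$. We call it \emph{exceptional}.
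\end{itemize}
All values below are these limits, and we omit the subscript $k$ where possible. By the rules, each $a_l$ is an affine function of $u_k$ that depends only on $d$ and on the positions in stage $k$. So we can choose an integer $\beta=\beta(d)\ge2$ with
\[
|1-a_l|\le(\beta-1)\max\{1,u_k\}\qquad\text{whenever }u_k\ge0 .
\]

We claim that $u_k=0$ if $S_k$ holds, and $u_k\ge1$ otherwise. This is clear for $k=1$. Assume it for $k$. If $u_k\ge1$, then $u_{k+1}\ge\beta^{d+1}u_k-(\beta^{d+1}-1)u_k\ge1$. If $u_k=0$ and all of stage $k$ is in, then all $a_l$ equal $1$ and $u_{k+1}=0$. In the remaining case $u_k=0$, and there is a first $l\ge0$ such that $a_l$ is out or exceptional. The earlier variables equal $1$ and $a_l\le0$. Hence $u_{k+1}\ge\beta^{d-l}-(\beta^{d-l}-1)=1$. This proves the claim.

To find the preference of an index of stage $k$, we put it in and read off its value. Doing so does not affect $S_k$ unless stage $k$ fires, and for $c_k$ it never affects $S_k$.

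(a) The value of $c$ is $1-2u_k$.

(b) Here $a_0-h_0\in\{0,2u_k-1\}$, so $h_1\ge1$. Since $a_l\in\{0,h_l\}$, induction gives $h_l\ge1$ for $1\le l\le d$. Also $b=1+\sum_{l\ge1}a_l\ge1$.

(c) Here $h_1=-(d+1)$ and $h_{l+1}=1+2h_l$ for $1\le l\le j$. So $h_1,\dots,h_{j+1}\le-(d+1)$. If $a_l$ with $1\le l\le j$ is put in, it is not exceptional, because $a_d$ is in. Its value is then $h_l<0$. If $b$ is in, we get $a_{j+1}=h_{j+1}$, $a_{j+2}=\dots=a_d=1$ and
\[
b\le1-(d+1)+(d-1)=-1 .
\]
If $b$ is out, the only $a_l$ that changes is $a_d$. It becomes $-1$ if $j=d-1$, and at least $2$ otherwise.

(d) An $a_l$, $l\ge1$, that is put in has the value $-1$. If $b$ is put in, its value is $1$.

(e) All $a_l$ equal $1$, and $b=d+1$.

These finitely many limits are nonzero, so their signs persist for small $\theta$.
\end{proof}

Now apply Lemma~\ref{lem:slow} to \eqref{counter}, giving each $b_k$ a group of $d$ members and each $c_k$ a group of $d^2$ members. Call the resulting problem $P(d,K)$. It has $n=K(d^2+2d)$ variables, and $I^*=[n]$ by Lemma~\ref{lem:pref}(e). Firing, the conditions $S_k$, and the positions of $b_k$ and $c_k$ now refer to the projected set.

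For fixed $d$ the data can be taken to have bit length polynomial in $n$. Indeed, each sign used in Lemma~\ref{lem:pref} is that of a quotient of determinants. These are integer polynomials in $\theta$ whose coefficients are bounded by some $C=2^{\operatorname{poly}(n)}$. Such a polynomial has constant sign on $(0,1/(1+C))$, so $\theta=2^{-\operatorname{poly}(n)}$ suffices. After clearing denominators, the same argument applies to $\varepsilon$ in the single use of Lemma~\ref{lem:slow}.

Stage $k$ is \emph{loaded} if all members of $c_k$ are out and all its other indexes are in. Lemmas~\ref{lem:slow} and~\ref{lem:pref}(a),(b) give the following rule.
\begin{equation}\label{load}
\text{If $S_k$ fails and $b_k$ is in, every index of stage $k$ prefers its loaded position.}
\end{equation}
Stage $k$ is \emph{triggered} at iteration $t$ if it is loaded, $S_k$ holds, all of $b_1,\dots,b_K$ are in, and $a_{k,1},\dots,a_{k,d}$ and the members of $b_k$ were feasible at $t-1$. An iteration is a \emph{$k$-start} if the stages $1,\dots,k-1$ are loaded, all of $b_1,\dots,b_K$ are in, and, when $k>1$, stage $1$ is triggered.

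\begin{lemma}\label{lem:reset}
Consider a run on $P(d,K)$ with primal deadline $d$. Suppose that stage $k$ is triggered at iteration $t$, and that $S_{k+1}$ next holds at iteration $t''$. Then there is a $k$-start $t'$ with $t<t'<t''$, and some iteration in $[t,t')$ is not idle.
\end{lemma}
\begin{proof}
In $[t,t'')$ all $S_j$ with $j>k$ fail. By \eqref{load}, the $b_j$ with $j>k$ stay in, so these stages do not fire. While $S_k$ holds, the stages before $k$ are feasible by Lemma~\ref{lem:pref}(e). Hence $S_k$ persists in this interval until stage $k$ fires.

As long as $c_k$ is out and $a_{k,d}$ is in, Lemma~\ref{lem:pref}(c) applies. It shows that $a_{k,1},\dots,a_{k,d}$ can be dropped only in this order and one at a time, and that they then stay out. Each of them is feasible until its turn comes, so the deadline drops it within $d$ iterations. On the other hand, $c_k$ has $d^2$ members and cannot get in before $t+d^2$ during this process. So there is a first iteration $t_1$ at which $a_{k,1},\dots,a_{k,d}$ are all out, and
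\[
t+d\le t_1\le t+d^2 .
\]
The members of $b_k$ were feasible at $t-1$ and prefer out in $[t,t_1)$. By the deadline they are all out at $t_1$. Thus stage $k$ fires at $t_1$, and $t_1<t''$.

By Lemma~\ref{lem:pref}(d), stage $k$ keeps firing until the next iteration $t'$ at which $b_k$ is in. As $b_k$ has $d$ members, $t'\ge t_1+d$. As $a_{k,1}$ is still out at $t'$, we have $t'<t''$. In $[t_1,t')$ all $S_j$ fail. For $j<k$, all indexes of stage $j$ were in and feasible at $t_1-1$. By \eqref{load} and the deadline, the members of $c_j$ are out at $t'$, while the other indexes of stage $j$ are in and feasible throughout $[t_1,t')$. At $t'$ all $b_j$ are in, so $S_1$ holds. Hence $t'$ is a $k$-start.
\end{proof}

\begin{lemma}\label{lem:double}
In a run on $P(d,K)$ with primal deadline $d$, at least $2^{k-1}-1$ non-idle iterations are needed to get from a $k$-start to a set that satisfies $S_k$.
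\end{lemma}
\begin{proof}
This is trivial for $k=1$. Assume it for $k$, and let $t$ be a $(k+1)$-start after which $S_{k+1}$ is reached. Then $t$ is also a $k$-start. Let $t_0\ge t$ be the first iteration at which $S_k$ holds.

Stage $k$ is triggered at $t_0$. For $k=1$ this holds by definition, as $t_0=t$. For $k>1$ we have $t_0>t$. By \eqref{load}, stage $k$ is loaded and feasible in $[t,t_0)$, and the $b_j$ with $j\ge k$ stay in. The other $b_j$ are in at $t_0$ because $S_k$ holds.

By Lemma~\ref{lem:reset}, another $k$-start occurs before $S_{k+1}$ holds. From there $S_k$ must be reached again. The total is at least $2(2^{k-1}-1)+1=2^k-1$.
\end{proof}

Let $I^\circ$ be the set in which the stages $1,\dots,K-1$ are loaded and all indexes of stage $K$ are out. In a run from $I^\circ$, stage $K$ fires until $b_K$ is in. Meanwhile the other stages are feasible by \eqref{load}. So the first iteration at which $b_K$ is in is a $K$-start, and Lemma~\ref{lem:double} gives the following bound.

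\begin{theorem}\label{thm:exp}
Every terminating run on $P(d,K)$ that starts at $I^\circ$ and has primal deadline $d$ contains at least $2^{K-1}$ non-idle iterations. In particular, for $d=1$, every method that always drops all of $\IM$ needs at least $2^{n/3-1}$ iterations, whichever subsets of $\AM$ it adds.
\end{theorem}

To finish, a run must leave an index of the last stage infeasible throughout such an exponentially long period. A random method is very unlikely to do so.

\begin{theorem}\label{thm:double}
Let $p_2p_5>0$, and let the dual side be patient and the primal side not. For $K\ge3$ put
\[
q=\min\{p_2,p_5\}\in(0,1),\qquad\delta=6(1-q)^{2^{K-1}-3}.
\]
Start RAS$(p)$ at $I^\circ$ on the problem $P(2,K)$, which has $n=8K$ variables. For every $m\ge0$, the probability that it terminates with at most $m$ non-idle iterations is at most $m\delta$. The expected number of non-idle iterations is at least $1/(4\delta)$.
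\end{theorem}
\begin{proof}
The runs have primal deadline $2$. Put $L=2^{K-1}-1$, and condition on the history up to a $K$-start $t$. By Lemma~\ref{lem:double}, $S_K$ fails at $t,\dots,t+L-1$. Call $t$ \emph{regular} if stage $K$ is loaded at $t+L-1$.

By \eqref{load}, the members of $b_K$ stay in until $S_K$ holds. During this time, each of the other six indexes of stage $K$ is infeasible until it reaches its loaded position, and then it stays there. If it has not reached that position at $t+L-1$, it was waiting and was not exchanged in each of the iterations $t+1,\dots,t+L-2$. This has probability at most $(1-q)^{L-2}$. Hence $t$ is regular with conditional probability at least $1-\delta$.

If $t$ is regular, stage $K$ is triggered at the next iteration at which $S_K$ holds. By Lemma~\ref{lem:reset}, another $K$-start follows before the run can stop. Let $t_1$ be the first $K$-start. If $t_i$ is regular, let $t_{i+1}$ be the first $K$-start after the triggering that follows $t_i$. These are stopping times. There is a non-idle iteration before $t_1$ and between any two of them. So a run that terminates with at most $m$ non-idle iterations has a nonregular $t_i$ with $i\le m$. This has probability at most $m\delta$. The bound on the expectation follows by taking $m=\lfloor1/(2\delta)\rfloor$.
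\end{proof}

The expectation is also doubly exponential from the usual initial set $I_0=\emptyset$. For all $k<K$ simultaneously, add the upper member of $b_k$, wait, add its lower member, wait, and add $a_{k,1}$ and $a_{k,2}$. These five iterations are possible transitions and lead to $I^\circ$. The proof above then gives $\E T\ge\sigma^{5n}/(4\delta)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) is Proposition~\ref{prop:two}. In part (b), termination and the upper bound follow from Proposition~\ref{prop:one}. The lower bound follows from Theorem~\ref{thm:double} or its dual form with $K=\lfloor n/8\rfloor$. The remaining variables are taken to be uncoupled and are started in their optimal positions. Part (c) is Theorem~\ref{thm:cycle} with $d=2$.
\end{proof}

\section{Conclusions}\label{sec:5}
We have determined all probability settings for which RAS is globally convergent. The condition is that $p_2p_5>0$ and that at least one side is patient. For termination, randomness is needed on one side only, and the other side may exchange all its infeasible indexes. Patience on the second side is what separates a singly exponential worst case from a doubly exponential one. The small gaps between the tuned values $p_2,p_5$ and $1$ therefore cannot be closed without loss.

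The problems $P(d,K)$ are very ill-conditioned, so they do not conflict with the good performance reported in \cite{GG}. We do not know whether a doubly exponential running time is possible with a bounded condition number. It would also be useful to know whether one-sided convergence survives a positive dual tolerance.

\end{document}
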